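# Closing the Convergence Gap of SoftPull in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

SoftPull trains personalized federated models by alternating $M$ local SGD steps with a partial averaging step, in which each client keeps weight $\lambda$ on its own model. Its known non-convex guarantee assumes bounded gradients and contains an error term that grows with $M$. We determine the worst-case error of the unmodified method up to absolute constants, without bounded gradients or any data similarity assumption. For $R$ rounds, $M\ge3$, unit problem constants and the best constant learning rate, it is

$$
\frac1{\lambda^2}\min\Big\{1,\ \frac{1+(1-\lambda)R}{\sqrt{RM}}+(1-\lambda)\big(1+(1-\lambda)R\big)^{1/4}\Big\}.
$$

The exponent $1/4$ comes from a stability threshold that is quartic in the local learning rate, and we prove that this threshold is sharp. We also determine the worst-case error under the assumptions and schedule of the original theorem.

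## 1. Introduction

Clients in federated learning (FL) often hold different data distributions, so a separate model for each client can be preferable to a shared one. Xu et al. [1] introduced SoftPull to train such models in their FedSM framework for medical image segmentation. After every round, it moves each model part of the way toward the others.

Their Theorem 1 bounds the average squared gradient of a personalized objective by

$$
O\Big(\frac1{\eta RM\lambda^2}+\frac{M(1-\lambda)^2}{\lambda^2}+\frac{M^2\eta^2(1-\lambda)^2}{\lambda^4}\Big),\tag{1}
$$

where $\eta$ is the learning rate. The proof needs **bounded gradients**. For fixed $\lambda<1$, the **convergence error** in the middle term is of no smaller order than the bound that this assumption gives directly. There is also **no lower bound**, so it is unknown how much averaging is compatible with convergence.

This paper makes three contributions.

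- We prove an upper bound for every $\lambda,M,R$ and every learning rate up to the inverse smoothness constant, with no bound on gradients or heterogeneity.
- We construct hard instances for every number of clients. They determine the optimally tuned rate, including its dependence on all problem constants.
- In the setting of [1], we show that the correct replacement for $M(1-\lambda)^2$ is $\min\{1,(1-\lambda)\sqrt{R/M}\}$. More local steps therefore reduce the error.

## 2. Related Works

**Partial Averaging.** A step toward the average is a gradient step on a quadratic penalty. This view underlies elastic averaging [2], analyses of decentralized gradient descent [3, 4], and the mixture formulation of Hanzely and Richtárik [5]. Optimal methods for that formulation are known under strong convexity [6], and Liu and Zhou [7] analyze it under a Polyak–Łojasiewicz condition. These guarantees concern a penalized or a consensus objective. For the SoftPull objective, we know of no analysis of the method beyond [1].

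**Unbounded Heterogeneity.** Gradient bounds can be replaced by function gaps, at the cost of a recursion that grows geometrically [8]. The closest analyses of this kind are those of Huang, Li and Pu [9] and Wang et al. [10]. They bound the global gradient for FedAvg and require $R(L\eta M)^3=O(1)$. Our stability condition has the same order under full averaging. Under weak averaging it relaxes to $(1-\lambda)R(L\eta M)^4=O(1)$.

**Lower Bounds.** Method-specific lower bounds are known for non-convex SGD [11] and convex Local SGD [12, 13]. They do not cover personalized iterates. Huber losses [14] and rare large noise [15] are established tools for hard instances, and we use both.

**Other Techniques.** We follow Davis and Drusvyatskiy [16] in using a Moreau envelope as a potential. Our modified loss is in the spirit of backward error analysis [17]. The instability construction borrows the principle of a mechanical stick–slip drive.

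## 3. Methodology

**Motivation.** Near equilibrium, the local steps retrace the segment along which the pull has just moved the model. Treating this motion as client drift discards a cancellation. We keep it by averaging the loss over the segment, and then show that the remaining error can really accumulate.

### 3.1. Setting: SoftPull

There are $K\ge2$ clients with losses $f_k:\mathbb R^d\to\mathbb R$ and a common initial point $w^0$. Fix $\lambda\in[1/K,1]$. In round $r=0,\dots,R-1$, client $k$ takes $M$ SGD steps with learning rate $\eta$, from $w_k^{r,0}$ to $w_k^{r,M}$. The server then sets

$$
w_k^{r+1,0}=\lambda w_k^{r,M}+\frac{1-\lambda}{K-1}\sum_{j\ne k}w_j^{r,M}.
$$

With $T=RM$, the objective and error measure of [1] are

$$
F(W)=\sum_{k}f_k\Big(\frac{w_k}\lambda-\frac{1-\lambda}{\lambda(K-1)}\sum_{j\ne k}w_j\Big),\qquad
\mathcal E=\frac1{KT}\sum_{r<R}\sum_{m<M}\sum_k\mathbb E\|\nabla_{w_k}F(W^{r,m})\|^2 .
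$$

We also bound the local error $\mathcal S$, the same average of $\mathbb E\|\nabla f_k(w_k^{r,m})\|^2$.

**Assumption 1 (Smoothness and Initial Gap).** Each $\nabla f_k$ is $L$-Lipschitz, and $\frac1K\sum_k(f_k(w^0)-\inf f_k)\le\Delta$, where $L,\Delta>0$.

**Assumption 2 (Bounded Variance).** Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$.

**Assumption 3 (Bounded Gradient).** $\|\nabla f_k\|\le G$ everywhere. This is used only for comparison with [1].

As in the proof in [1], we take $0<\eta\le1/L$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Define

$$
\alpha=\frac{K(1-\lambda)}{K-1},\qquad p=\alpha R,\qquad \theta=L\eta M,\qquad \tau=\frac{\eta T}{\max\{1,p\}}.
$$

Each pull removes a fraction $\alpha$ of the disagreement between clients, where $1-\lambda\le\alpha\le\min\{1,2(1-\lambda)\}$. Thus $p$ is the total pull, and $\tau$ is the training time over which disagreement can build up. Note that $\alpha L\tau=\theta\min\{1,p\}$.

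### 3.2. New Upper Bound

Let

$$
B=\min\{L,1/\tau\},\qquad H=\Delta+L\eta^2\sigma^2T,\qquad \Gamma=p\min\{\theta^3(\alpha+\theta),\sqrt\theta\}.
$$

**Theorem 1.** Under Assumptions 1 and 2,

$$
\mathcal S\le CBHe^{C\Gamma},\qquad
\mathcal E\le\frac C{\lambda^2}\Big[\mathcal S+\Big(\frac{\alpha L\tau}\lambda\Big)^2\Big(\mathcal S+\frac{\eta\sigma^2}\tau\Big)\Big].
$$

If Assumption 3 also holds, then in addition $\mathcal S\le G^2$ and $\mathcal E\le4G^2/\lambda^2$.

**Remark 1.1.** We have $H/\tau=\max\{1,p\}\big(\frac\Delta{\eta T}+L\eta\sigma^2\big)$. While $\Gamma=O(1)$, the local error is therefore at most a constant times the usual SGD bound multiplied by $1+p$.

Appendix A proves Theorem 1.

### 3.3. New Lower Bounds

Let $\mathcal W(\eta)$ be the supremum of $\mathcal E$ over all dimensions and all instances satisfying Assumptions 1 and 2, with the other parameters fixed.

**Theorem 2.** There is an absolute constant $c_0\in(0,1/4]$ such that the following hold for every $K\ge2$.

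**(a)** $\mathcal W(\eta)\ge c\Delta B/\lambda^2$. For any $G>0$, some instance that also satisfies Assumption 3 has $\mathcal E\ge c\min\{G^2,\Delta B\}/\lambda^2$. If $M\ge2$, then

$$
\mathcal W(\eta)\ge\frac{c\Delta B}{\lambda^2}\Big[1+\Big(\frac{\alpha L\tau}\lambda\Big)^2\Big].
$$

**(b)** If $\alpha\le c_0$ and $L\tau\ge1/c_0$, then $\mathcal W(\eta)\ge cH/\tau$.

**(c)** If $\alpha\le c_0$, $L\tau\ge1/c_0$ and $M\ge3$, then

$$
\mathcal W(\eta)\ge\frac{c\Delta}\tau\exp\big(cp\min\{\theta,1\}^4\big).
$$

The instances in (a) and (c) have exact gradients. In (b), the samples are independent across clients and steps.

**Remark 2.1.** Under the conditions of (c), we have $\alpha\le c_0\theta$. If also $\theta\le1$, the two theorems give

$$
\frac c\tau\big(\Delta e^{cp\theta^4}+L\eta^2\sigma^2T\big)\le\mathcal W(\eta)\le\frac C\tau\big(\Delta+L\eta^2\sigma^2T\big)e^{Cp\theta^4}.
$$

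The exponential factor is thus necessary, and $p\theta^4\asymp1$ is the stability threshold.

Appendix B proves Theorem 2.

### 3.4. All Together

**Theorem 3.** For all $K\ge2$, $\lambda\in[1/K,1]$, $R\ge1$, $M\ge3$ and $\sigma\ge0$,

$$
\inf_{0<\eta\le1/L}\mathcal W(\eta)\asymp\frac1{\lambda^2}\min\Big\{L\Delta,\ \frac{L\Delta}T+(1+p)\,\sigma\sqrt{\frac{L\Delta}T}+\alpha(1+p)^{1/4}L\Delta\Big\}.
$$

The upper bound also holds for $M\in\{1,2\}$. When the second entry of the minimum is at most $L\Delta/2$, the bound is attained by

$$
\eta^{-1}=L+\sigma\sqrt{LT/\Delta}+LM\min\{p,p^{1/4}\}.\tag{2}
$$

**Remark 3.1.** Fix $L,\Delta,\sigma>0$ and let $R\to\infty$ with $M\ge3$. The tuned worst-case error tends to zero if and only if

$$
1-\lambda=o\big(\min\{\sqrt{M/R},\,R^{-1/5}\}\big).
$$

It is $O(T^{-1/2})$ if and only if $1-\lambda=O(\min\{R^{-1},T^{-1/2}\})$. With exact gradients, the condition for convergence is $1-\lambda=o(R^{-1/5})$.

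**Corollary 4.** Fix $L,\Delta,G>0$ and $\sigma\ge0$. Take the schedule of [1], namely $\eta=\Theta(T^{-1/2})$ and $M=O(R^{1/3})$. The supremum of $\mathcal E$ under Assumptions 1–3 is

$$
\Theta\Big(\frac1{\lambda^2}\min\Big\{1,\ \frac1{\sqrt{RM}}+(1-\lambda)\sqrt{\frac RM}\Big\}\Big),
$$

with constants independent of $K,\lambda,M,R$.

Appendix C proves both statements.

## 4. Comparisons

**The Original Bound.** Eq. (1) cannot hold with constants independent of $\lambda$. For $M=3$ and $1-\lambda=R^{-1/2}$, it would give $O(R^{-1/2})$, whereas Corollary 4 gives $\Theta(1)$.

The cause is the factor $[(1-(1-\alpha)^{r+1})/\alpha]^2$ in Appendix C.1 of [1], which is absorbed into the final $O(\cdot)$. Keeping it makes the error term there of order $M\min\{1,p\}^2(G^2+\sigma^2)/\lambda^2$. Table 1 compares the resulting conditions with ours.

| Goal | [1], factor restored (sufficient) | Corollary 4 (necessary and sufficient) |
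|---|---|---|
| $\mathcal E\to0$ | $1-\lambda=o(R^{-7/6})$ | $1-\lambda=o(R^{-1/3})$ |
| $\mathcal E=O(T^{-1/2})$ | $1-\lambda=O(R^{-3/2})$ | $1-\lambda=O(R^{-1})$ |

*Table 1. Worst-case conditions for $M\asymp R^{1/3}$ and $\eta\asymp T^{-1/2}$.*

**Local Training.** An invertible linear change of variables turns $F$ into a sum of independent losses (Appendix A). Running SGD in those variables gives error $O(\lambda^{-2}(L\Delta/T+\sigma\sqrt{L\Delta/T}))$ by the standard analysis [18]. The additional terms in Theorem 3 are the optimization cost of pulling. They do not measure its benefit to generalization, which [1] studies empirically.

## 5. Conclusion

We have determined the worst-case error of SoftPull under its original schedule and under the best constant learning rate. Two cases remain open: the tuned rate for $M\le2$, and the sharpness of $\Gamma$ outside the range of Remark 2.1.

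## Appendix A. Proof of the Upper Bound

Write $h=\eta M$ in all appendices. Symbols introduced inside a proof are local to it.

Give $(\mathbb R^d)^K$ the norm $|W|^2=\frac1K\sum_k\|w_k\|^2$ and the corresponding inner product. The function $f(W)=\frac1K\sum_k(f_k(w_k)-\inf f_k)$ is nonnegative and $L$-smooth, with gradient $(\nabla f_k(w_k))_k$.

Let $P$ be the orthogonal projection $PW=(w_k-\bar w)_k$, where $\bar w$ is the client average. SoftPull reads

$$
W^{r,m+1}=W^{r,m}-\eta(g^{r,m}+\xi^{r,m}),\qquad W^{r+1,0}=(I-\alpha P)W^{r,M}.
$$

Here $g^{r,m}=\nabla f(W^{r,m})$, and the $\xi^{r,m}$ are martingale differences with conditional second moment at most $\sigma^2$. We also index by $t=rM+m$, with $0\le m<M$.

Put $X_0=W^{0,0}$ and $X_{r+1}=W^{r,M}$. Since $PX_0=0$, we have $W^{r,0}=X_r-\alpha PX_r$ for all $r$. Write $\|Z\|_{\mathbb E}=(\mathbb E|Z|^2)^{1/2}$ and $n=\eta\sigma\sqrt M$, so that $H=\Delta+RLn^2$.

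Finally, let $a=1+\alpha/\lambda\in[1/\lambda,2/\lambda]$ and $A=I+(a-1)P$. The argument of $f_k$ in $F$ is $(AW)_k$. Hence

$$
\mathcal E=\frac1T\sum_{t<T}\mathbb E|A\nabla f(AW_t)|^2.\tag{3}
$$

### A.1. Difference

Unrolling the iteration gives

$$
PW_t=-\eta\sum_{s<t}c_{ts}P(g_s+\xi_s),\qquad c_{ts}=(1-\alpha)^{\lfloor t/M\rfloor-\lfloor s/M\rfloor},
$$

with $0^0=1$. Every row sum and column sum of $(\eta c_{ts})$ is at most $h\sum_{i<R}(1-\alpha)^i\le\tau$. Apply Cauchy–Schwarz to the gradient part and martingale orthogonality to the noise part. This yields

$$
\frac1T\sum_{t<T}\mathbb E|PW_t|^2\le2\tau^2\mathcal S+2\eta\tau\sigma^2.\tag{4}
$$

### A.2. Local Objective: $\theta\le1/128$

**The averaged loss.** Let $\mu=\alpha/h$ and $\beta=\min\{\alpha,1/2\}$, so that $0\le\alpha-\beta\le\alpha^2$. For $0\le m<M$, define

$$
\Pi_m=I-\beta(1-m/M)P,\qquad \bar\Pi=\frac1M\sum_m\Pi_m,\qquad |X|_*^2=\langle X,\bar\Pi X\rangle.
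$$

Then $I/2\preceq\bar\Pi\preceq I$, and any two $\Pi_m$ differ by at most $\alpha$ in operator norm. Set

$$
\tilde f(X)=\frac1M\sum_mf(\Pi_mX),\qquad \Psi(X)=\tilde f(X)+\frac\mu2|PX|_*^2,
$$

$$
b(X)=\frac1M\sum_m\nabla f(\Pi_mX),\qquad v(X)=b(X)+\mu PX.
$$

Both $b$ and $\nabla\tilde f$ are $L$-Lipschitz, and

$$
|\nabla f(\Pi_mX)-b(X)|\le L\alpha|PX|.\tag{5}
$$

Moreover,

$$
\nabla\Psi(X)-\bar\Pi v(X)=\frac1M\sum_m(\Pi_m-\bar\Pi)\big(\nabla f(\Pi_mX)-b(X)\big),
$$

so

$$
|\nabla\Psi(X)-\bar\Pi v(X)|\le L\alpha^2|PX|.\tag{6}
$$

**One round.** Condition on the past up to $X=X_r$, and let $\delta=\max_{m<M}\|W^{r,m}-\Pi_mX\|_{\mathbb E}$. We have

$$
W^{r,m}-\Pi_mX=-(\alpha-\beta)\Big(1-\frac mM\Big)PX-\eta\sum_{i<m}(g^{r,i}+\mu PX)-\eta\sum_{i<m}\xi^{r,i}.
$$

By (5), $\|g^{r,i}+\mu PX\|_{\mathbb E}\le|v(X)|+L\alpha|PX|+L\delta$. Substituting and absorbing the term $\theta\delta$ gives

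$$
\delta\le2\big(h|v(X)|+\alpha(\alpha+\theta)|PX|+n\big).\tag{7}
$$

The whole round has the form

$$
X_{r+1}=X-hv(X)-h\epsilon-\zeta,\qquad \|\epsilon\|_{\mathbb E}\le L\delta,\quad \mathbb E\zeta=0,\quad\|\zeta\|_{\mathbb E}\le n,\tag{8}
$$

where $\epsilon=\frac1M\sum_m(g^{r,m}-\nabla f(\Pi_mX))$ and $\zeta=\eta\sum_m\xi^{r,m}$.

**The potential.** With $\gamma=64L$, define

$$
\psi(X)=\min_V\Big\{\Psi(V)+\frac\gamma2|X-V|_*^2\Big\}\ge0.
$$

The minimized function is strongly convex. Let $V$ be its minimizer and put $Y=X-V$. Then $\nabla\Psi(V)=\gamma\bar\Pi Y$. With $Q=\gamma I+\mu P$, Eq. (6) gives

$$
|v(V)-\gamma Y|\le2L\alpha^2|PV|,\qquad |v(X)-QY|\le L|Y|+2L\alpha^2|PV|.\tag{9}
$$

Put $\omega=\alpha(\alpha+\theta)|PV|+n$. Since $\|hQ\|\le3/2$ and $|PX|\le|PV|+|Y|$, Eqs. (7) and (9) imply $\delta\le6|Y|+3\omega$. Therefore $\rho=v(X)-QY+\epsilon$ satisfies

$$
\|\rho\|_{\mathbb E}\le L(7|Y|+5\omega)\le L(10|Y|_*+5\omega).
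$$

By (8), $X_{r+1}-V=(I-hQ)Y-h\rho-\zeta$. The operator $I-hQ$ commutes with $\bar\Pi$. Its eigenvalues $1-64\theta$ and $1-64\theta-\alpha$ have absolute value at most $1-64\theta$. Thus

$$
\begin{aligned}
\mathbb E|X_{r+1}-V|_*^2&\le(1-64\theta)|Y|_*^2+2h|Y|_*\|\rho\|_{\mathbb E}+2h^2\|\rho\|_{\mathbb E}^2+2n^2\\
&\le(1-35\theta)|Y|_*^2+6\theta\omega^2+2n^2.
\end{aligned}
$$

Using $V$ as a candidate in the definition of $\psi(X_{r+1})$, we obtain

$$
\mathbb E\psi(X_{r+1})\le\psi(X)-L\theta|Y|^2+CL\theta\alpha^2(\alpha+\theta)^2|PV|^2+CLn^2.\tag{10}
$$

**Closing the recursion.** The definition of $\psi$ gives $L|Y|^2\le\psi(X)$ and $\mu|PV|^2\le4\psi(X)$. We also have $\mu\bar\Pi PV=\gamma\bar\Pi Y-\nabla\tilde f(V)$ and $|\nabla\tilde f(V)|^2\le2L\tilde f(V)\le2L\psi(X)$. Together these give

$$
\mu^2|PV|^2\le C\min\{\mu,L\}\psi(X).\tag{11}
$$

Since $\alpha=h\mu$, the third term on the right of (10) is at most

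$$
C\theta^2(\alpha+\theta)^2\min\{\alpha,\theta\}\psi(X)\le C\alpha\theta^3(\alpha+\theta)\psi(X)=C\frac\Gamma R\psi(X).
$$

Take full expectations, and write $Y_r$ for $Y$ in round $r$. Then

$$
\mathbb E\psi(X_{r+1})\le(1+C\Gamma/R)\,\mathbb E\psi(X_r)-L\theta\,\mathbb E|Y_r|^2+CLn^2 .
$$

As $\psi(X_0)\le f(X_0)\le\Delta$, both $\max_r\mathbb E\psi(X_r)$ and $L\theta\sum_r\mathbb E|Y_r|^2$ are at most $CHe^{C\Gamma}$. Combining this with $L|Y_r|^2\le\psi(X_r)$ gives

$$
\frac1R\sum_rL^2\,\mathbb E|Y_r|^2\le C\min\Big\{L,\frac1{hR}\Big\}He^{C\Gamma}\le CBHe^{C\Gamma}.\tag{12}
$$

Finally, use (5), (9), the bound on $\delta$, and $L\alpha=\theta\mu\le\mu$. Conditionally on the past,

$$
\|g^{r,m}\|_{\mathbb E}\le L\delta+L\alpha|PX|+L|Y|+|b(V)|\le C\big(L|Y|+\mu|PV|+Ln\big).
$$

Square and average. The first term is controlled by (12), and the second by (11) and $\min\{\mu,L\}\le B$. For the third, $L^2n^2\le LH/R\le BH$. Hence $\mathcal S\le CBHe^{C\Gamma}$.

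### A.3. Local Objective: $\theta>1/128$

Expectations are now unconditional. Put $d_r=\eta\sum_m\mathbb E|g^{r,m}|^2$ and $z_r=\|PX_r\|_{\mathbb E}$. The descent lemma for the local steps, and smoothness at $W^{r,0}$ for the pull, give

$$
\mathbb Ef(X_{r+1})\le\mathbb Ef(X_r)+\alpha\|g^{r,0}\|_{\mathbb E}\,z_r+\frac L2\alpha^2z_r^2-\frac{d_r}2+\frac L2n^2.
$$

Let $j=\min\{M,\lceil1/(\eta L)\rceil\}$, so that $1/128\le\eta jL\le2$. Some $m<j$ has $\mathbb E|g^{r,m}|^2\le128Ld_r$. For this $m$, we have $\|W^{r,m}-W^{r,0}\|_{\mathbb E}\le\sqrt{\eta jd_r}+n$. Smoothness then gives $\mathbb E|g^{r,0}|^2\le CL(d_r+Ln^2)$. By Young's inequality,

$$
\mathbb Ef(X_{r+1})\le\mathbb Ef(X_r)-\frac{d_r}4+CL\alpha^2z_r^2+Ln^2.\tag{13}
$$

Unrolling as in A.1 gives $z_r\le y_r+n\sqrt R$, where $y_r=\sum_{i<r}\sqrt{hd_i}$. Set $\nu=\alpha\sqrt\theta$ and $\kappa=\nu/(8h(1+\nu))$. Then

$$
\kappa y_{r+1}^2\le(1+\nu)\kappa y_r^2+d_r/8,\qquad L\alpha^2=8\nu(1+\nu)\kappa .
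$$

By (13), the quantity $\Phi_r=\mathbb Ef(X_r)+\kappa y_r^2$ satisfies

$$
\Phi_{r+1}\le e^{C\nu}\Phi_r-d_r/8+CLn^2(1+\alpha^2R).
$$

Hence $\sum_rd_r\le C(1+p^2)He^{Cp\sqrt\theta}$. In the present range of $\theta$, both $p$ and $p\sqrt\theta$ are at most $C\Gamma$, and $1/(hR)\le128B$. Therefore $\mathcal S=\sum_rd_r/(hR)\le CBHe^{C\Gamma}$.

### A.4. Personalized Objective

By (3), smoothness, and $AW-W=(\alpha/\lambda)PW$,

$$
\mathcal E\le2a^2\Big(\mathcal S+\frac{L^2\alpha^2}{\lambda^2T}\sum_t\mathbb E|PW_t|^2\Big).
$$

Inserting (4) proves the second bound of Theorem 1. The bounds under Assumption 3 follow from the definition of $\mathcal S$ and from (3). ∎

## Appendix B. Proof of the Lower Bounds

### B.1. Reduction

Let $\varphi(z,x)\ge0$ be $L$-smooth, with $z\in\mathbb R^J$ and $\varphi(0,x_0)\le\Delta$. Put $e_k=(\cos\frac{2\pi k}K,\sin\frac{2\pi k}K)$, so that $\sum_ke_k=0$. Define

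$$
f_k(Z_1,\dots,Z_J,x)=\varphi\big((\langle Z_j,e_k\rangle)_{j\le J},x\big),\qquad Z_j\in\mathbb R^2,
$$

with exact gradients and initial point $(0,x_0)$. Assumptions 1 and 2 hold.

By induction, client $k$ holds $((z_je_k)_j,x)$, where $(z,x)$ does not depend on $k$. A local step is a gradient step on $\varphi$. A pull multiplies $z$ by $1-\alpha$ and fixes $x$. Eq. (3) gives

$$
\mathcal E\ge\frac{a^2}T\sum_{t<T}\|\nabla_z\varphi(az_t,x_t)\|^2.\tag{14}
$$

We use the Huber function $\varrho_{\kappa,g}(x)$, equal to $\kappa\|x\|^2/2$ for $\|x\|\le g/\kappa$ and to $g\|x\|-g^2/(2\kappa)$ otherwise. Its gradient is $\kappa$-Lipschitz and has norm at most $g$.

### B.2. Part (a)

Take $J=1$ and omit $x$. Let $g^2=\min\{G^2,\Delta B/4\}$, with $G=\infty$ if Assumption 3 is not imposed. Consider

$$
\varphi(z)=\varrho_{L,g}(z-z_*),\qquad z_*\in\{\tau g+g/L,\ \tau g+3g/L\}.
$$

Both choices have $\varphi(0)\le gz_*\le4g^2/B\le\Delta$. Both have slope $-g$ on $[0,\tau g]$. Since $h\sum_{i<R}(1-\alpha)^i\le\tau$, they generate the same trajectory, which stays in this interval.

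The two open intervals on which $|\varphi'|<g$ are disjoint. For one of the choices, $|\varphi'(az_t)|=g$ therefore holds at least half the time. By (14), $\mathcal E\ge a^2g^2/2$, which proves the first two claims.

For the last claim, we may assume $\alpha L\tau/\lambda\ge16$, since otherwise the first claim suffices. Take $g^2=\Delta B$ and $z_*=\tau g/8$, and define $\varphi$ by

$$
\varphi'(z)=-g+L(z-z_*)_+,\qquad\min\varphi=0.
$$

Then $\varphi(0)=gz_*+g^2/(2L)\le\Delta$. As $\eta\le1/L$, the iterates stay in $[0,z_*+g/L]$, and local steps never decrease $z$.

In each round, all but at most one of the steps starting below $z_*$ raise $\min\{z,z_*\}$ by $\eta g$. Each pull lowers this quantity by at most $\alpha z_*$. So the number of times with $z_t<z_*$ is at most

$$
R+\frac{(1+p)z_*}{\eta g}\le\frac T2+\frac T4.
$$

At all other times,

$$
\varphi'(az_t)\ge-g+L(a-1)z_*\ge \frac{g\alpha L\tau}{16\lambda}.
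$$

Eq. (14) completes the proof. ∎

### B.3. Part (b)

The hypotheses imply $\lambda\ge1/2$, $B=1/\tau$, $T\ge2$ and $\alpha\le c_0\min\{1,\theta\}$. By (a), it suffices to obtain $\mathcal E\ge cLs^2/\tau$ when $s=\eta\sigma\sqrt T>0$. We let a rare noise event carry each client over a hill and onto a long slope.

**Construction.** Put $g=\frac s{40}\sqrt{L/\tau}$. For small $c_0$, we have $s\le\tau g$ and $g/L\le s/4$. Let $\phi$ be even, with $\phi(0)=\phi'(0)=0$. On $[0,\infty)$, its derivative is continuous and, in order:

1. increases with slope $L$ on $[0,s/8]$;
2. decreases with slope $-L$ until it equals $-g$;
3. stays equal to $-g$ up to $16\tau g$;
4. returns to zero with slope $L$ and stays there.

The function rises by $Ls^2/64$ and then falls by at most $17\tau g^2<Ls^2/64$. Hence $\phi\ge0$. Also $\phi'=-g$ on $[s/2,16\tau g]$.

In dimension $K$, start at zero and take

$$
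f_k(w)=\phi(w^{(k)})+\frac L2\sum_{j\ne k}(w^{(j)})^2.
$$

Client $k$ has noise $\xi\,(1-2|w^{(k)}|/s)_+$ in coordinate $k$ and none elsewhere. Here $\xi$ equals $\pm\sigma\sqrt T$ with probability $1/(2T)$ each, and is zero otherwise. Assumptions 1 and 2 hold.

**Trajectory.** Fix $k$. Let $x$ be coordinate $k$ at client $k$, and let $y$ be its common value at the other clients. Both vanish until the first nonzero $\xi$. By symmetry, suppose that this step sets $x=s$.

While $x\in[s/2,16\tau g]$, a local step adds $\eta g$ to $x$ and multiplies $y$ by $1-\eta L$. A pull acts by

$$
(x,y)\mapsto\big(\lambda x+(1-\lambda)y,\ y+\alpha(x-y)/K\big).
$$

These maps preserve $0\le y\le x$. We check inductively that $x$ stays in $[s/2,8\tau g]$.

The first pull leaves $x\ge\lambda s$. This bound persists, because $hg\ge\alpha\tau g\ge(1-\lambda)s$ gives $\lambda(\lambda s+hg)\ge\lambda s$.

If $p\le1$, then $x\le s+\eta Tg\le2\tau g$. If $p>1$, put $D=4\tau g$, so that $hg=\alpha D/4\le(1-\lambda)D/2$. The bounds $x\le D$ and $y\le D/2$ pass from the start of one round to the start of the next, since

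$$
\lambda(D+hg)+(1-\lambda)\frac D2\le D,\qquad e^{-\theta}\frac D2+\alpha D\le\frac D2.
$$

They also hold after the first, partial round, which starts from $x=s$ and $y=0$. Within a round, $x\le2D=8\tau g$.

**Error.** Coordinate $k$ of $(AW)_k$ equals $(x-(1-\lambda)y)/\lambda\in[x,2x]$, where $\phi'=-g$. With probability at least $1-e^{-1/3}$, the first nonzero $\xi$ occurs within $\lfloor T/2\rfloor$ steps. Since $A\succeq I$, Eq. (3) gives $\mathcal E\ge cg^2\ge cLs^2/\tau$. ∎

### B.4. Part (c)

For $p<1$ the claim follows from (a), so assume $p\ge1$. Then $\tau=h/\alpha$. We build a chain of stages. In each stage, the alternation of local steps and pulls drives a shared coordinate forward, and this coordinate switches on a gradient twice as large in the next stage.

**Construction.** Let $c_1$ be a small absolute constant, and take $c_0\le c_1$. Set

$$
\vartheta=c_1\min\{\theta,1\},\quad\kappa=\frac\vartheta h,\quad\varepsilon=\frac{\vartheta^2}{100},\quad g_j=2^{j-1}\sqrt{\frac\Delta{5\tau}},\quad\ell_j=hg_j.
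$$

Then $\alpha\le\vartheta$ and $a\le2$. The constants in $C$ and $O(\cdot)$ below do not depend on $c_1$.

Stage $j\le J$ has a pulled variable $z_j\in\mathbb R$ and shared variables $u_j\in\mathbb R$ and $y_j\in\mathbb C\cong\mathbb R^2$. The shared variables form $x$ in B.1. Define phases and targets by

$$
\chi_j=\frac{2\pi z_j-u_j}{\ell_j},\qquad\zeta_1=\frac{5\ell_1}\alpha,\qquad\zeta_j=\varepsilon u_{j-1}\quad(j\ge2).
$$

With $u_-=\max\{-u,0\}$, let

$$
\varphi=\sum_{j=1}^J\Big[\varrho_{\kappa,g_j}(z_j-\zeta_j)+\varrho_{\kappa,2\kappa\ell_j}(y_j-\ell_je^{i\chi_j})+\frac\kappa2(u_j)_-^2\Big].
$$

Start from $z_j=u_j=0$ and $y_j=\ell_j$. Then $\varphi\ge0$, and its initial value is at most $g_1\zeta_1=\Delta$.

The Jacobian of $(z_j,u_j,y_j)\mapsto y_j-\ell_je^{i\chi_j}$ is bounded by $C$ and is $C/\ell_j$-Lipschitz. The outer Huber function has gradient norm at most $2\kappa\ell_j$, so the composition is $C\kappa$-smooth. The other terms are also $C\kappa$-smooth, and each variable occurs in at most three terms. Thus $\varphi$ is $C\kappa$-smooth for every $J$. As $\kappa\le c_1L$, it is $L$-smooth for small $c_1$.

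**Bounds valid at all times.** Fix a stage and drop its index. Put $q=ye^{-i\chi}/\ell$. While $|y|\le\ell$, the second Huber term is in its quadratic region. Using $\kappa\ell=\vartheta g$, a local step is

$$
\begin{aligned}
z^+&=z+\frac\ell M\big(b+2\pi\vartheta\operatorname{Im}q\big),\\
u^+&=u+\frac\ell M\big(-\vartheta\operatorname{Im}q-2\varepsilon b'\big)+\frac\vartheta Mu_-,\\
y^+&=\Big(1-\frac\vartheta M\Big)y+\frac\vartheta M\ell e^{i\chi}.
\end{aligned}\tag{15}
$$

Here $b=-\varrho_{\kappa,g}'(z-\zeta)/g\in[-1,1]$. The number $b'$ is the same quantity for the next stage, or zero if $j=J$. Induction gives

$$
|y|\le\ell,\qquad|z|\le2\ell/\alpha,\qquad u\ge-2\ell,\qquad|u^+-u|\le4\vartheta\ell/M.\tag{16}
$$

Indeed, $y^+$ is a convex combination. The local steps move $z$ by at most $2\ell$ per round, and each pull contracts it by $1-\alpha$. The map $u\mapsto u+\vartheta u_-/M$ is increasing and raises $-2\ell$ by $2\vartheta\ell/M$, which bounds the remaining term in $u^+$.

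Call the stage *active from round $r_0$* if $\zeta\ge5\ell/\alpha$ at all times from that round on. Stage 1 is active from round 0. In an active stage, (16) shows that both $\zeta-z$ and $\zeta-az$ are at least $\ell/\alpha\ge g/\kappa$. Hence $b=1$, and

$$
|\partial_{z_j}\varphi(az_t,x_t)|\ge(1-2\pi\vartheta)g_j\ge g_j/2.\tag{17}
$$

**Each stage activates the next.** Suppose that stage $j<J$ is active from round $r_0$. Consider a round $r\ge r_0$, and let superscripts denote its local steps. By (15) and (16),

$$
\chi^m=\chi^0+\frac{2\pi m}M+O(\vartheta),\qquad\frac1M\sum_{m<M}e^{i\chi^m}=O(\vartheta).\tag{18}
$$

Unroll the recursion for $y$. Its weights $(1-\vartheta/M)^{M-1-m}$ equal $1+O(\vartheta)$, so $|y^M|\le e^{-\vartheta}|y^0|+C\vartheta^2\ell$. Pulls do not change $y$. Therefore

$$
Y_r:=|y^0|/\ell\le e^{-\vartheta(r-r_0)}+C\vartheta.
$$

Within the round, $|y^m|\le(Y_r+\vartheta)\ell$. Hence

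$$
\frac{y^m}\ell=\frac{y^0}\ell+\frac\vartheta M\sum_{m'<m}e^{i\chi^{m'}}+O\big(\vartheta(Y_r+\vartheta)\big).
$$

Multiply by $e^{-i\chi^m}$, average over $m$, and use (18):

$$
-\frac1M\sum_{m<M}\operatorname{Im}q^m=\frac\vartheta{M^2}\sum_{k=1}^{M-1}(M-k)\sin\frac{2\pi k}M+O\big(\vartheta(Y_r+\vartheta)\big).
$$

The sum on the right equals $\frac M2\cot\frac\pi M$. Since $x\cot x$ decreases on $(0,\pi/2)$, for $M\ge3$ we have

$$
\frac1{2M}\cot\frac\pi M\ge\frac1{6\sqrt3}>0.09.
$$

By (15), and for small $c_1$, round $r$ therefore increases $u$ by at least

$$
\ell\vartheta^2\big(0.07-C\vartheta-CY_r\big)\ge\ell\vartheta^2\Big(\frac1{20}-Ce^{-\vartheta(r-r_0)}\Big).
$$

Summing and using (16), we find that throughout round $r$,

$$
u\ge\ell\big((r-r_0)\vartheta^2/20-C\big).
$$

Take $N=\lceil C/(\alpha\vartheta^4)\rceil$ with $C$ large enough. For $r\ge r_0+N$, we get $\varepsilon u\ge10\ell/\alpha=5\ell_{j+1}/\alpha$. So stage $j+1$ is active from round $r_0+N$.

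**Error.** Choose $J=1+\lfloor R/(2N)\rfloor$. Stage $J$ is active for at least half the rounds. By (14) and (17),

$$
\mathcal E\ge\frac{g_J^2}8\ge\frac\Delta{160\tau}\,4^{R/(2N)}\ge\frac\Delta{160\tau}\exp(cp\vartheta^4).
$$

Substituting $\vartheta=c_1\min\{\theta,1\}$ proves (c). ∎

## Appendix C. Proof of the Sharp Rates

We use the following bound on the last term of Theorem 1:

$$
(\alpha L\tau)^2\,\frac{\eta\sigma^2}\tau\le(\alpha L\tau)\,L\eta\sigma^2.\tag{19}
$$

### C.1. Theorem 3

Let $U$ be the second entry of the minimum.

**Upper bound.** Letting $\eta\to0$ in Theorem 1 gives $\inf_\eta\mathcal W\le CL\Delta/\lambda^2$. We may therefore assume $U\le L\Delta/2$. Then $\alpha(1+p)^{1/4}\le1/2$ and $\lambda\ge1/2$.

Choose $\eta$ by (2). This gives $H\le2\Delta$ and $\theta\min\{p,p^{1/4}\}\le1$, so $\alpha L\tau\le1$. If $p\le1$, then $\Gamma\le p\sqrt\theta\le1$. If $p>1$, then

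$$
\Gamma\le p\theta^4+\alpha p\theta^3\le1+\alpha p^{1/4}\le2.
$$

Theorem 1 and (19) now give $\mathcal W\le C(\Delta/\tau+L\eta\sigma^2)$. Finally, $L\eta\sigma^2\le\sigma\sqrt{L\Delta/T}\le U$, and

$$
\frac\Delta\tau=\max\{1,p\}\Big(\frac{L\Delta}T+\sigma\sqrt{\frac{L\Delta}T}+\frac{L\Delta}R\min\{p,p^{1/4}\}\Big)\le2U.
$$

**Lower bound.** Fix $\eta\le1/L$. If $L\tau<1/c_0$, Theorem 2(a) gives $\mathcal W\ge cL\Delta/\lambda^2$. Otherwise it gives

$$
\mathcal W\ge\frac{c\Delta}{\lambda^2}\Big(\frac1\tau+\alpha^2L^2\tau\Big)\ge\frac c{\lambda^2}\Big(\frac{L\Delta}T+\alpha L\Delta\Big),\tag{20}
$$

by $\tau\le T/L$ and the AM–GM inequality. This settles the case $\alpha>c_0$.

In the remaining case, $\lambda\ge1/2$ and parts (b) and (c) apply. Part (b) gives

$$
\mathcal W\ge c\max\{1,p\}\Big(\frac\Delta{\eta T}+L\eta\sigma^2\Big)\ge c(1+p)\,\sigma\sqrt{\frac{L\Delta}T}.
$$

It remains to show $\mathcal W\ge c\alpha p^{1/4}L\Delta$ for $p\ge1$. Here $1/\tau=\alpha L/\theta$.

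The first inequality in (20) reads $\mathcal W\ge c\alpha L\Delta(\theta^{-1}+\theta)$. This suffices unless $p^{-1/4}\le\theta\le p^{1/4}$. In that interval, part (c) and $e^x\ge x$ give

$$
\mathcal W\ge c\,\alpha L\Delta\,\frac{p\min\{\theta,1\}^4}\theta\ge c\,\alpha p^{1/4}L\Delta .
$$

Thus $\mathcal W$ is at least a constant multiple of each term of $U$. ∎

### C.2. Corollary 4

The schedule gives $\theta=O(R^{-1/3})$. Hence $\Gamma\le R\theta^3(1+\theta)=O(1)$, $H=\Theta(1)$, and

$$
B=\Theta\Big(\min\Big\{1,\ T^{-1/2}+(1-\lambda)\sqrt{R/M}\Big\}\Big).
$$

If $\lambda\ge1/2$, then $\alpha L\tau/\lambda\le2\theta=O(1)$, and Theorem 1 with (19) gives $\mathcal E=O(B)$. If $\lambda<1/2$, then $B=\Theta(1)$, and $\mathcal E\le4G^2/\lambda^2=O(B/\lambda^2)$. Theorem 2(a) supplies the matching lower bound under Assumption 3. ∎
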